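\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\defeq}{\triangleq}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\VASR}{$\mathbb{Q}$-VASR}
\newcommand{\VASS}{$\mathbb{Q}$-VASS}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{The Limits of Robust Loop Summarization\\ in Linear Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Limits of Robust Loop Summarization}
\institute{}
\maketitle

\begin{abstract}
A loop summarizer is \emph{robust} if every linear simulation between two loops is also a simulation between their summaries. Summarization by best vector addition system abstractions has this property. This paper asks how much more \emph{any} robust summarizer with output in linear integer/rational arithmetic could prove. For loops whose branches are closed polyhedra that can be told apart by linear equations, we give an exact answer. An assertion can be proved robustly if and only if one definable family of convex subsets of the assertion has, for each path through the loop, a member containing that path's transition relation. For guard-free loops with invertible affine branches we prove a maximality theorem. Robust summarizers with inductive summaries, computable or not, prove exactly the assertions that can be proved by abstracting the loop to a vector addition system with states. For these loops it is decidable whether such a proof exists, although validity of the assertion is undecidable.
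\end{abstract}

\section{Introduction}\label{sec:intro}

A program analysis is easier to use when its answers change in foreseeable ways as the program changes. Analyses that extrapolate give no such assurance. Polyhedral widening, for instance, can lose an invariant because one more variable was added to a loop \cite{ML12}. Silverman and Kincaid \cite{SK19} showed that loop summarization can do better. For a loop in linear rational arithmetic, they compute a \emph{best} abstraction as a rational vector addition system with resets (\VASR{}) and return its reachability relation, which is a linear arithmetic formula. Because the abstraction is best, this operator is \emph{robust} in the sense of Kincaid and Zhu \cite{KZ26}: a linear simulation between two loops is also a simulation between their summaries. Strengthening a guard, adding a variable, or changing coordinates never costs precision.

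A best abstraction is optimal only within a chosen class of machines. This leaves open whether vector addition systems were the right choice. Some other model, or a method using no model at all, might be equally predictable and prove far more. We therefore study \emph{all} robust summarizers with output in linear arithmetic, and we do not even assume that they are computable.

Our method is to ask an unknown summarizer about a second loop, which runs several copies of the given loop in lock-step. Every weighted average of the copies is a linear simulation. The summary of the second loop must respect all of these infinitely many simulations, but it mentions only finitely many linear terms. This forces the summary of the original loop to contain, along with each path, the hull of that path with respect to one fixed finite set of terms.

For a guard-free loop with invertible affine branches, these hulls are affine subspaces with finitely many directions. If summaries are \emph{inductive} (closed under one more iteration of the loop), the directions become the states of a finite automaton, and the offsets become counters that change by constants. The result is a rational vector addition system with states (\VASS{}). Thus vector addition systems can be derived from requirements that do not mention them.

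This paper makes three contributions.
\begin{itemize}
\item We characterize the assertions that robust summarizers can prove about a \emph{separated} loop: one whose branches are closed polyhedra, each cut out of the loop by linear equations (Theorem~\ref{thm:cover}). For separated loops with update matrices from a given finite set, it follows that robustness costs no proving power exactly when the matrices generate a finite monoid (Corollary~\ref{cor:monoid}).
\item We prove that on guard-free loops with invertible affine branches, robust inductive summarizers prove exactly what \VASS{} abstractions prove (Theorem~\ref{thm:vass}). Neither invertibility nor inductiveness can be dropped.
\item For the same loops, we give an algorithm that either finds a \VASS{} abstraction proving a given assertion or reports correctly that no robust inductive summarizer proves it (Theorem~\ref{thm:decide}).
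\end{itemize}
For \emph{inductive} summarizers on general guarded loops we obtain a necessary condition and a sufficient one, and we do not know whether the sufficient one is necessary.

\subsection{Outline}\label{sec:outline}

\begin{figure}[t]
\centering
\begin{tabular}{l@{\qquad}l}
\textbf{while} \texttt{(*)} \textbf{do} & \\
\quad\textbf{if} \texttt{(*)} \textbf{then} \texttt{(x, y, z) := (y, x, 2z)} & \texttt{// branch a}\\
\quad\textbf{else} \texttt{(x, y, z) := (x + 2, y, z + x)} & \texttt{// branch b}
\end{tabular}
\caption{A guard-free loop with two invertible affine branches.\label{fig:loop}}
\end{figure}

The loop in Figure~\ref{fig:loop} satisfies the following two assertions, where primed variables denote final values:
\[
\varphi_1:\; x=y=0 \Rightarrow x'\neq 1,
\qquad\qquad
\varphi_2:\; x,y,z\ge 0 \Rightarrow x',y',z'\ge 0 .
\]
Its best \VASR{} abstraction tracks only $x+y$ and proves neither.

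The first failure can be repaired. Take two control states that record the parity of the number of swaps. Let two counters stand for $(x,y)$ in the even state and for $(y,x)$ in the odd state. Branch $a$ changes the state and leaves the counters alone. Branch $b$ adds $(2,0)$ in the even state and $(0,2)$ in the odd state. This \VASS{} proves $\varphi_1$, and Section~\ref{sec:build} turns such a proof into a robust summarizer defined on all transition formulas.

The second failure cannot be repaired, although $\varphi_2$ has an obvious inductive proof. To see the obstacle, consider just the loop $z'=2z$, and run two copies $\vec z=(z_1,z_2)$ of it. A summary of the two copies contains the infinitely many planes $\vec z'=2^k\vec z$. A linear arithmetic formula can describe only finitely many of these directions, so the summary must also contain a pair in which $\vec z$ and $\vec z'$ are linearly independent. Every linear combination of $z_1$ and $z_2$ is a simulation onto $z'=2z$, and a suitable combination sends that pair to any two numbers we like. Hence every robust summary of $z'=2z$ is \emph{true}. The same phenomenon, on the paths $a^{2k}$ of Figure~\ref{fig:loop}, rules out $\varphi_2$.

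\section{Background}\label{sec:background}

A subset of $\Q^D$ is \textbf{definable} if it is described by a formula of $\exists$LIRA, that is, by linear constraints combined with $\land$, $\lor$, and existential quantifiers over $\Q$ and $\Z$. Convex combinations, subspaces, linear forms and polyhedra are rational unless stated otherwise.

\begin{theorem}[\cite{Wei99,BFL08}]\label{thm:qe}
Definable sets are effectively closed under Boolean operations and projection, and their emptiness is decidable. Each one is effectively a finite union of sets $Y+R$, where $Y\subseteq\Z^D$ is Presburger definable and $R\subseteq[0,1)^D$ is given by a conjunction of strict and non-strict linear inequalities.
\end{theorem}

A Presburger set can be written as a Boolean combination of inequalities and congruences, and also as a finite union of sets $\vec b+\N\vec d_1+\dots+\N\vec d_k$ \cite{GS66}. In a finite graph, the edge-count vectors of the paths between two given vertices form an effectively Presburger set (see, e.g., \cite{HH14}).

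A \textbf{definable family} is a definable set $\Psi\subseteq\Q^k\times\Q^D$. Its \emph{members} are the sets $\Psi_{\vec c}=\{\vec z:(\vec c,\vec z)\in\Psi\}$. A non-empty set is \emph{irreducible} if, whenever finitely many affine subspaces cover it, one of them contains it. Affine images of irreducible sets are irreducible.

\begin{lemma}\label{lem:definable}
The following hold.
\begin{enumerate}
\item For every definable $X$ there is a finite set $\Theta$ of linear forms such that membership of $\vec z$ in $X$ depends only on the signs of the numbers $\theta(\vec z)-k$, for $\theta\in\Theta$ and $k\in\Z$.
\item Non-empty convex sets are irreducible. Every definable set is a finite union of irreducible sets whose closed convex hulls are computable polyhedra.
\item For a definable family $\Psi$ with convex members, the relation $\vec z+\Q_{\ge0}\vec d\subseteq\Psi_{\vec c}$ between $\vec c$, $\vec z$ and $\vec d$ is effectively definable.
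\end{enumerate}
\end{lemma}

All proofs are collected in Section~\ref{sec:proofs}.

We identify a \textbf{transition formula} of dimension $n$ with a definable relation $F\subseteq\Q^n\times\Q^n$. We write $F\circ G$ for ``first $F$, then $G$'' and $F^*$ for the reflexive transitive closure. A matrix acts on pairs by $S(\vec u,\vec v)=(S\vec u,S\vec v)$. It is a \textbf{linear simulation} from $F$ to $G$, written $F\Vdash_S G$, if $S(F)\subseteq G$.

\begin{definition}
A \textbf{summarizer} assigns to each transition formula $F$ a transition formula $F^\star\supseteq F^*$ of the same dimension. It is \textbf{robust} if $F\Vdash_S G$ implies $F^\star\Vdash_S G^\star$. It is \textbf{inductive} if $F^\star\circ F\subseteq F^\star$ for all $F$. It \textbf{proves} a transition formula $\varphi$ for $G$ if $G^\star\subseteq\varphi$.
\end{definition}

Any summarizer with transitive summaries is inductive. Our upper bounds on what a summarizer proves apply it only to formulas of linear \emph{rational} arithmetic. They therefore also hold for operators that are defined, or robust, only on that fragment.

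\begin{definition}
A \textbf{loop} of dimension $n\ge1$ is a finite non-empty family $(G_a)_{a\in\Sigma}$ of non-empty closed polyhedra in $\Q^n\times\Q^n$, called \emph{branches}. Its transition formula is $G=\bigcup_a G_a$. The loop is \textbf{separated} if $G\cap\aff(G_a)=G_a$ for every $a$.
\end{definition}

For a word $w=a_1\cdots a_k$, the \emph{path relation} $G_w=G_{a_1}\circ\dots\circ G_{a_k}$ is a closed polyhedron, and $G_\varepsilon$ is the identity. Single-branch loops are separated. So are loops whose branches are affine subspaces, and loops whose branches add distinct constant vectors under polyhedral guards. Any loop becomes separated if we add a variable that each branch increases by a different constant.

\section{Approximating paths with convex sets}\label{sec:cover}

This section determines which assertions about a separated loop can be proved robustly. The answer refers only to the loop and the assertion.

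\begin{definition}
A \textbf{convex cover} of a loop $G$ is a definable family of convex subsets of $\Q^n\times\Q^n$ such that each $G_w$, $w\in\Sigma^*$, is contained in some member. The cover is \textbf{inside} $\varphi$ if all members are contained in $\varphi$. It is \textbf{inductive} if, for each member $C$ and each $a\in\Sigma$, some member contains $C\circ G_a$.
\end{definition}

\begin{example}
Consider $x\ge1\land x'=x-1$. The sets $x\ge k\land x'=x-k$, for integers $k\ge1$, together with the identity, form an inductive convex cover. For $z'=2z$, the lines $z'=cz$ are convex and contain every path. They do not form a cover, because the family is not definable.
\end{example}

\begin{theorem}\label{thm:cover}
For a separated loop $G$ and a transition formula $\varphi$, the following are equivalent:
\begin{enumerate}
\item some robust summarizer proves $\varphi$ for $G$;
\item some computable robust summarizer proves $\varphi$ for $G$;
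\item $G$ has a convex cover inside $\varphi$.
\end{enumerate}
The implication from (1) to (3) holds for every loop, separated or not.
\end{theorem}

The theorem follows from Propositions~\ref{prop:build} and~\ref{prop:extract} below.

\subsection{Building summarizers from covers}\label{sec:build}

A robust summarizer that proves $\varphi$ for $G$ must prove $\varphi(S\vec x,S\vec x')$ for every $F$ and $S$ with $F\Vdash_S G$. This is an infinite conjunction, and it need not be definable. We impose a stronger condition that is definable. Given a convex cover $\Psi$ of $G$, put
\begin{equation}\label{eq:star}
F^{\Psi}\defeq\left\{(\vec u,\vec v):
\begin{array}{l}
\text{for each convex set $\mathcal S$ of simulations from $F$ to $G$,}\\
\text{some member of $\Psi$ contains }\{S(\vec u,\vec v):S\in\mathcal S\}
\end{array}\right\}.
\end{equation}
When $G$ is separated, it suffices to let $\mathcal S$ range over finitely many polyhedra, and to test their generators.

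\begin{proposition}\label{prop:build}
Let $\Psi$ be a convex cover of a separated loop $G$, inside $\varphi$. Then $F\mapsto F^\Psi$ is a robust summarizer that proves $\varphi$ for $G$. A formula for $F^\Psi$ is computable from $F$, $G$ and $\Psi$. If $\Psi$ is inductive, so is the summarizer.
\end{proposition}

\subsection{Extracting covers from summarizers}\label{sec:extract}

Fix a loop $G$ of dimension $n$ and a robust summarizer $\star$. Put $D=2n$ and $m=2D+1$. The \textbf{lock-step loop} $H$ has dimension $mn$ and runs $m$ copies of $G$, all taking the same branch at each step. We view a transition of $H$ as a tuple $(\vec z_1,\dots,\vec z_m)$ of pairs $\vec z_i\in\Q^D$, so that $H=\bigcup_a (G_a)^m$, where the exponent denotes a Cartesian power. Let $T=H^\star$.

\begin{lemma}\label{lem:lockstep}
The set $T$ has the following properties.
\begin{enumerate}
\item $(G_w)^m\subseteq T$ for every word $w$.
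\item If $(\vec z_1,\dots,\vec z_m)\in T$, then $\conv(\vec z_1,\dots,\vec z_m)^m\subseteq T$. If the branches are affine subspaces, then even $\aff(\vec z_1,\dots,\vec z_m)^m\subseteq T$.
\item If $(\vec z_1,\dots,\vec z_m)\in T$, then $\vec z_1\in G^\star$.
\end{enumerate}
\end{lemma}

Let $\Theta$ be given by Lemma~\ref{lem:definable}(1) for $T$. Each $\theta\in\Theta$ has the form $\lambda_1(\vec z_1)+\dots+\lambda_m(\vec z_m)$. Let $\Lambda$ be the finite set of all forms $\lambda_i$ on $\Q^D$ that arise in this way.

\begin{definition}
A non-empty set $P\subseteq\Q^D$ \textbf{surrounds} a point $\vec y$ with respect to a set of linear forms if, for each form $\lambda$ in that set, the function $\lambda-\lambda(\vec y)$ either vanishes on $P$ or takes both positive and negative values on $P$.
\end{definition}

A robust summary cannot exclude a point that is surrounded by a few transitions of a single path.

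\begin{lemma}\label{lem:star}
If a set $K\subseteq G_w$ of at most $2D$ points surrounds $\vec y$ with respect to $\Lambda$, then $\vec y\in G^\star$.
\end{lemma}

There is a circularity to overcome. Surrounding a point seems to take two witnesses per form, while $\Lambda$ is revealed only after the number of copies has been fixed. The next lemma shows that $2D$ witnesses suffice, at the price of enlarging the set of forms.

\begin{lemma}\label{lem:few}
For every finite set $\Lambda$ of forms on $\Q^D$ there is a finite set $\Lambda'$, closed under negation, with the following property. If a convex set $P$ surrounds $\vec y$ with respect to $\Lambda'$, then some set of at most $2D$ points of $P$ surrounds $\vec y$ with respect to $\Lambda$.
\end{lemma}

It remains to enclose each path relation by bounds on the forms in $\Lambda'$. We use lexicographic bounds, which treat boundary points correctly.

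\begin{proposition}\label{prop:extract}
For every loop $G$ and robust summarizer $\star$, there is a convex cover of $G$ inside $G^\star$.
\end{proposition}

\section{Affine loops and \VASS{}}\label{sec:vass}

A loop is \textbf{affine} if each branch is the graph of a map $f_a(\vec x)=A_a\vec x+\vec b_a$, with no guard. It is \textbf{invertible} if moreover every $A_a$ is invertible. We write $f_w(\vec x)=A_w\vec x+\vec b_w$ for the map computed by a word $w$, so that $A_{ww'}=A_{w'}A_w$.

\begin{definition}\label{def:vass}
A \textbf{\VASS{} abstraction} of an affine loop is a non-deterministic finite automaton that accepts all of $\Sigma^*$, with a matrix $S_q\in\Q^{d\times n}$ for each state $q$ and a vector $\vec t_e\in\Q^d$ for each edge $e$, such that
\begin{equation}\label{eq:edge}
S_q f_a(\vec x)=S_p\vec x+\vec t_e\qquad\text{for every edge $e=(p,a,q)$ and every $\vec x$.}
\end{equation}
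Its \textbf{summary} is the set of pairs $(\vec u,\vec v)$ such that $S_q\vec v=S_p\vec u+\vec t_{e_1}+\dots+\vec t_{e_k}$ for some path $e_1\cdots e_k$ from an initial state $p$ to a final state $q$.
\end{definition}

The summary is the reachability relation of a \VASS{}, pulled back to the program variables. It is effectively definable \cite{HH14} and contains $G^*$. There are three differences from the abstractions with states in \cite{SK19}. Our control states describe the path rather than a predicate on the data, the simulation matrix may depend on the control state, and there are no resets.

\begin{theorem}\label{thm:vass}
For an affine loop $G$ and a transition formula $\varphi$, the following are equivalent:
\begin{enumerate}
\item some robust inductive summarizer proves $\varphi$ for $G$;
\item some computable robust inductive summarizer proves $\varphi$ for $G$;
\item $G$ has an inductive convex cover inside $\varphi$.
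\end{enumerate}
If $G$ is invertible, they are also equivalent to:
\begin{enumerate}
\item[4.] $G$ has a \VASS{} abstraction whose summary is contained in $\varphi$.
\end{enumerate}
\end{theorem}

Both hypotheses are needed for the equivalence with (4).

\begin{example}
Take the branches $a:(x,y):=(2x,y+1)$ and $b:(x,y):=(x/2,y-1)$. The identity and the two sets $y'<y$ and $y'>y$ form a convex cover. So a robust summarizer, not required to be inductive, proves $y'=y\Rightarrow x'=x$. No \VASS{} abstraction does. For large $k$, an accepting path for $a^kb^k$ contains a cycle of $a$'s. By \eqref{eq:edge}, the $x$-column of $S_q$ is zero on this cycle and at all later states of the path, so $x'$ is unconstrained.

Now take $a:x:=2x$ and the non-invertible branch $b:(x,y):=(1,y+1)$. The sets $y'=y$ and $y'\ge y+1\land x'\ge1$ form an inductive convex cover inside $y'>y\Rightarrow x'\ge1$. The same argument, applied to $ba^k$, shows that no \VASS{} abstraction proves this assertion.
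\end{example}

\subsection{Technical details}

Let $G$ be affine, let $\star$ be robust, and take $T$ and $\Lambda$ from Section~\ref{sec:extract}. Call a non-empty affine subspace $Z\subseteq\Q^D$ \textbf{admitted} if $Z^m\subseteq T$. By Lemma~\ref{lem:lockstep}, every $G_w$ is admitted, and admitted subspaces are contained in $G^\star$. Let $Z^\Lambda\supseteq Z$ be the subspace defined by all equations $\lambda=c$, with $\lambda\in\Lambda$, that hold on $Z$.

\begin{lemma}\label{lem:saturate}
If $Z$ is admitted, so is $Z^\Lambda$. If in addition $\star$ is inductive, then $Z\circ G_a$ is admitted for every $a$.
\end{lemma}

We may therefore alternate between executing a branch and applying $(-)^\Lambda$. Only finitely many directions occur, and each is determined by the previous one and the branch. This partitions $\Sigma^*$ into regular languages, and the next lemma converts each of them into a \VASS{}. An automaton is \emph{trim} if every state lies on an accepting path.

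\begin{lemma}\label{lem:label}
Let $G$ be invertible. Suppose that $S'A_w=S$ for all words $w$ accepted by a trim automaton. Then one can compute matrices $S_q$ and vectors $\vec t_e$ satisfying \eqref{eq:edge}, with $S_q=S$ at initial states and $S_q=S'$ at final states. The pairs contributed to the summary by an accepting path labeled $w$ are those with $S'\vec v=S'f_w(\vec u)$.
\end{lemma}

\subsection{Deciding provability}\label{sec:decide}

Validity of assertions is undecidable for invertible affine loops. Given an instance of Post's correspondence problem over the digits $1$ and $2$, let each branch append one pair of words to the decimal expansions of $x$ and $y$, and assert $x=y=0\Rightarrow(x'\ne y'\lor x'=0)$. Robust inductive provability behaves differently.

\begin{theorem}\label{thm:decide}
Given an invertible affine loop $G$ and a transition formula $\varphi$, Algorithm~\ref{alg:decide} terminates. It returns a \VASS{} abstraction with summary contained in $\varphi$ if one exists, and \emph{none} otherwise. Hence it is decidable whether some robust inductive summarizer proves $\varphi$ for $G$.
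\end{theorem}

Fix an odd prime $\ell$ that divides no denominator of any $A_a$ or $A_a^{-1}$. A \textbf{chain} is an automaton consisting of strongly connected graphs $K_0,\dots,K_r$, each with an entry and an exit vertex, and one edge from the exit of $K_{i-1}$ to the entry of $K_i$ for each $i\ge1$. A component may be a single vertex without edges. The entry of $K_0$ is initial and the exit of $K_r$ is final. We require that $A_\gamma\equiv I\pmod\ell$ for every cycle $\gamma$, where a path stands for its label. The \emph{initial chains} are the copies of the Cayley graph of the finite group generated by the $A_a$ modulo $\ell$, with entry $I$ and each possible exit. Together they accept $\Sigma^*$. The congruence ensures that further counting of cycles reveals no new counters.

\begin{lemma}\label{lem:minkowski}
If $\gamma$ is a cycle of a chain and a row vector $\vec s$ satisfies $\vec sA_\gamma^k=\vec s$ for some $k\ge1$, then $\vec sA_\gamma=\vec s$.
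\end{lemma}

For a chain $\mathcal K$, let $W_{\mathcal K}$ be the space of row vectors $\vec s$ for which $\vec sA_w$ is the same for all accepted $w$. It can be computed from the affine hull of these matrices $A_w$, which Karr's algorithm provides \cite{Karr76}. Label $\mathcal K$ by Lemma~\ref{lem:label}, taking the rows of $S'$ to be a basis of $W_{\mathcal K}$. An accepting path $\pi$ then contributes the relation
\[
Z_\pi=\{(\vec u,\vec v):\vec s\vec v=\vec s f_\pi(\vec u)\text{ for all }\vec s\in W_{\mathcal K}\}.
\]
Call $\pi$ \emph{bad} if $Z_\pi\not\subseteq\varphi$. Call it \emph{$N$-heavy} if it uses every edge of every component at least $N$ times. By \eqref{eq:edge}, $Z_\pi$ is defined by linear equations in $\vec u$, $\vec v$ and the edge counts of $\pi$. So the count vectors of bad paths form an effectively definable set, and lines~\ref{ln:test} and~\ref{ln:bound} of the algorithm are effective.

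Finally, we define $\textit{split}(\mathcal K,N)$. For each edge $e$ of a component $K_i$ and each $j<N$, replace $K_i$ by $j+1$ copies of $K_i$ without $e$, joined in sequence by copies of $e$. Decompose the result into chains, one for each route through its strongly connected components. These chains together accept the labels of all accepting paths of $\mathcal K$ that are not $N$-heavy.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Invertible affine loop $G$ and transition formula $\varphi$}
\Output{\VASS{} abstraction of $G$ with summary contained in $\varphi$, or \emph{none}}
$\textit{Work}\gets$ the initial chains; $\mathcal V\gets$ the empty automaton\;
\While{$\textit{Work}\neq\emptyset$}{
  Remove a chain $\mathcal K$ from \textit{Work}\;
  \lIf{for every $N$, $\mathcal K$ has a bad $N$-heavy path\label{ln:test}}{\Return{none}}
  Find $N$ such that no $N$-heavy path of $\mathcal K$ is bad\label{ln:bound}\;
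  Add to $\mathcal V$ the restriction of $\mathcal K$ to its $N$-heavy paths\label{ln:add}\;
  $\textit{Work}\gets\textit{Work}\cup\textit{split}(\mathcal K,N)$\;
}
\Return{$\mathcal V$}
\caption{\texttt{decide-VASS}$(G,\varphi)$\label{alg:decide}}
\end{algorithm}

\section{Consequences}\label{sec:consequences}

We first identify the updates for which robustness costs nothing. For a finite non-empty set $\mathcal A$ of $n\times n$ matrices, an \emph{$\mathcal A$-loop} is a separated loop whose branches have the form $g(\vec x)\land\vec x'=A\vec x+\vec b$, where $A\in\mathcal A$ and $g$ is a conjunction of non-strict linear inequalities. Call $\varphi$ an \emph{inductive summary} of $G$ if it contains the identity and $\varphi\circ G\subseteq\varphi$.

\begin{corollary}\label{cor:monoid}
If $\mathcal A$ generates a finite monoid, then for every $\mathcal A$-loop $G$, every transition formula $\varphi\supseteq G^*$ is proved by some computable robust summarizer. The summarizer can be taken inductive when $\varphi$ is an inductive summary. If $\mathcal A$ generates an infinite monoid, then some $\mathcal A$-loop has an inductive summary that no robust summarizer proves.
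\end{corollary}

The summarizer in this corollary depends on $G$ and $\varphi$. For invertible affine loops, one fixed sequence of summarizers achieves everything that robust inductive summarization can, but no single summarizer does.

\begin{corollary}\label{cor:sequence}
There is a computable sequence $\star_1,\star_2,\dots$ of robust inductive summarizers such that, for every robust inductive $\star$ and every invertible affine loop $G$, we have $G^{\star_k}\subseteq G^\star$ for all sufficiently large $k$. No constant sequence has this property.
\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{Predictable analysis}
Linear simulations and best \VASR{} abstractions come from Silverman and Kincaid \cite{SK19}, within the approach of summarizing loops through abstract machines \cite{Kin18}. Later work treats recursive procedures \cite{PK24} and polynomial summaries \cite{CK24}. Transitivity of summaries is one of the pre-Kleene algebra axioms of Cyphert et al.\ \cite{CBKR19}. Kincaid and Zhu \cite{KZ26} define robustness, give a general recipe for achieving it, and show that several existing analyses follow the recipe. These works construct robust analyses. We address the converse question of what robustness permits, and we know of no earlier theorem of the form of Theorem~\ref{thm:cover} or~\ref{thm:vass}. Characterizing a formalism as the strongest one with given properties follows the pattern of Lindstr\"om's theorem \cite{Lin69}.

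\paragraph{Vector addition systems}
Definability of reachability over the integers is treated by Haase and Halfon \cite{HH14}. The finite monoid condition is classical in acceleration \cite{Boi98,FL02}. Blondin et al.\ \cite{BHMR} reduce affine integer VASS with a finite monoid to ordinary ones by storing matrices in the control state, and our initial chains use this idea modulo a prime. Blondin and Raskin \cite{BR} classify classes of affine integer VASS by the complexity of exact reachability. Our results concern over-approximation, where undecidability of reachability is not by itself an obstacle. Unrolling boundedly used edges, as in Algorithm~\ref{alg:decide}, is a step borrowed from Kosaraju's decomposition \cite{Kos82}.

\paragraph{Existence of invariants}
It is undecidable whether a guard-free affine program has a semilinear inductive invariant proving a given property \cite{FLOOPW19}. The same holds for convex polyhedral invariants of programs with linear guards \cite{Mon26}. Theorem~\ref{thm:decide} gives a decidable existence problem, for invertible updates and for proofs that can be made robust. The strongest polynomial invariants of affine programs are computable \cite{HOPW18}. Such invariants, like the summaries of \cite{CK24}, are not expressed in linear arithmetic, so our upper bounds do not apply to them.

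\paragraph{Templates and products}
Bounding a fixed finite set of linear terms is the idea of template constraint domains \cite{SSM05}. There the user chooses the template. Proposition~\ref{prop:extract} shows that a robust summarizer implicitly has one for each loop. The lock-step loop is a form of self-composition \cite{BDR04}, which we use to examine the analysis rather than the program.

\section{Proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:definable}.}
We use the decomposition of Theorem~\ref{thm:qe} throughout.

(1) Scale the inequalities defining the sets $R$ so that their coefficients and constants are integers. Let $\Theta$ consist of their linear parts and the coordinate forms. The signs for the coordinate forms determine $\lfloor\vec z\rfloor$. Comparing $\theta(\vec z-\lfloor\vec z\rfloor)$ with an integer $c$ is the same as comparing $\theta(\vec z)$ with the integer $c+\theta(\lfloor\vec z\rfloor)$.

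(2) Let $R$ be non-empty and convex. It has interior points in its affine hull, so a polynomial that vanishes on $R\times\N^k$ vanishes on $\aff(R)\times\Q^k$. Suppose finitely many affine subspaces cover $R\times\N^k$ and none contains it. For each, choose an affine function that vanishes on the subspace but not on all of $R\times\N^k$. Their product is a non-zero polynomial on $\aff(R)\times\Q^k$ that vanishes on $R\times\N^k$, a contradiction. So $R\times\N^k$ is irreducible, and the case $k=0$ is the first claim. A definable set is a finite union of sets $R+\vec b+\sum_i\N\vec d_i$. Each is an affine image of $R\times\N^k$, and its closed convex hull is $\overline R+\vec b+\sum_i\Q_{\ge0}\vec d_i$.

(3) By convexity, the ray lies in $\Psi_{\vec c}$ if and only if $\vec z\in\Psi_{\vec c}$ and $\vec z+j!\,\vec d\in\Psi_{\vec c}$ for all large $j$. Put $\vec e=(\vec c,\vec z)$ and $\vec h=(\vec 0,\vec d)$. For large $j$, the point $\vec e+j!\,\vec h$ has the same fractional part as $\vec e$. Its integer part $\lfloor\vec e\rfloor+j!\,\vec h$ eventually satisfies a given congruence if and only if $\lfloor\vec e\rfloor$ does. It eventually satisfies an inequality $\theta\le k$ if and only if $\theta(\vec h)<0$, or $\theta(\vec h)=0$ and $\theta(\lfloor\vec e\rfloor)\le k$. So every atom in the description of $\Psi$ has an eventual truth value, and this value is definable from $\vec c$, $\vec z$ and $\vec d$. \qed

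\subsubsection*{Proof of Proposition~\ref{prop:build}.}
An irreducible subset of $G$ lies in some $\aff(G_a)$, and hence in $G_a$ because $G$ is separated. In particular, every convex subset of $G$ lies in one branch. Write $\mathcal S(\vec u,\vec v)$ for $\{S(\vec u,\vec v):S\in\mathcal S\}$.

\emph{Soundness.} Let $\vec u_0,\dots,\vec u_k$ be a run of $F$, and let $\mathcal S$ be a convex set of simulations from $F$ to $G$. Each $\mathcal S(\vec u_{j-1},\vec u_j)$ is a convex subset of $G$, so it lies in a branch $G_{a_j}$. Thus $\mathcal S(\vec u_0,\vec u_k)\subseteq G_{a_1\cdots a_k}$, which lies in a member of $\Psi$.

\emph{Inductiveness.} Suppose $\mathcal S(\vec u,\vec v)$ lies in a member $C$ and $(\vec v,\vec v')\in F$. Then $\mathcal S(\vec v,\vec v')\subseteq G_a$ for some $a$, so $\mathcal S(\vec u,\vec v')\subseteq C\circ G_a$. If $\Psi$ is inductive, this lies in a member.

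\emph{Robustness.} Let $E\Vdash_U F$ and $(\vec u,\vec v)\in E^\Psi$. If $\mathcal S$ is a convex set of simulations from $F$ to $G$, then $\mathcal SU$ is a convex set of simulations from $E$ to $G$. So $\mathcal S(U\vec u,U\vec v)$ lies in a member, and $(U\vec u,U\vec v)\in F^\Psi$.

\emph{Precision.} Taking $F=G$ and $\mathcal S=\{I\}$ gives $G^\Psi\subseteq\varphi$.

\emph{Definability.} Write $F=F_1\cup\dots\cup F_k$ as in Lemma~\ref{lem:definable}(2). For a map $\kappa:\{1,\dots,k\}\to\Sigma$, put
\begin{align*}
\mathcal S_\kappa&=\{S:S(F_i)\subseteq G_{\kappa(i)}\text{ for all }i\},\\
\mathcal E_\kappa&=\{S:S(F_i)\subseteq\aff(G_{\kappa(i)})\text{ for all }i\}.
\end{align*}
Branches are closed and convex, so $S(F_i)\subseteq G_{\kappa(i)}$ can be tested on the generating points and rays of the closed convex hull of $F_i$. Hence $\mathcal S_\kappa$ is a computable polyhedron of simulations. Each $\mathcal E_\kappa$ is empty or an affine space of matrices. Every simulation lies in some $\mathcal E_\kappa$, because the $F_i$ are irreducible. A non-empty convex set of simulations is irreducible, so it lies in a single $\mathcal E_\kappa$, and then in $\mathcal S_\kappa$ because $G$ is separated. In \eqref{eq:star} it therefore suffices to consider the non-empty sets $\mathcal S_\kappa$.

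Compute generating points $S_i$ and generating rays $R_j$ for $\mathcal S_\kappa$, including $0$ among the rays. The set $\mathcal S_\kappa(\vec u,\vec v)$ is the convex hull of the finitely many rays $S_i(\vec u,\vec v)+\Q_{\ge0}R_j(\vec u,\vec v)$. It lies in $\Psi_{\vec c}$ exactly when they all do. By Lemma~\ref{lem:definable}(3), this is an effectively definable condition on $\vec c$, $\vec u$ and $\vec v$. Quantify $\vec c$ existentially and take the conjunction over $\kappa$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:lockstep}.}
Item (1) holds because $(G_w)^m\subseteq H^*$. For (2), let $M$ be a non-negative $m\times m$ matrix whose rows sum to $1$. Consider the linear map that replaces the $i$th copy of the state by $\sum_jM_{ij}\vec x_j$. Since branches are convex, it is a simulation from $H$ to $H$, so it maps $T$ into $T$. If the branches are affine subspaces, $M$ need not be non-negative. For (3), projection to the first copy is a simulation from $H$ to $G$. \qed

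\subsubsection*{Proof of Lemma~\ref{lem:star}.}
List $K$ as $\vec p_1,\dots,\vec p_{2D}$, with repetitions if necessary, and put
\[
X=\{\vec z\in\Q^D:(\vec z,\vec p_1,\dots,\vec p_{2D})\in T\}.
\]
By Lemma~\ref{lem:lockstep}, we have $\conv(K)\subseteq X\subseteq G^\star$, and
\begin{equation}\label{eq:shape}
\text{if $\vec z\in X$ and $\vec p\in\conv(K)$, then the segment $[\vec z,\vec p]$ lies in $X$.}
\end{equation}
We show that $\vec y\in X$.

Let $\Lambda_0$ consist of the forms in $\Lambda$ that equal $\lambda(\vec y)$ throughout $K$, and let $\Lambda_1=\Lambda\setminus\Lambda_0$. Let $E$ be the affine subspace defined by $\lambda=\lambda(\vec y)$ for $\lambda\in\Lambda_0$. Put
\[
O=\{\vec z\in E:\min_K\lambda<\lambda(\vec z)<\max_K\lambda\text{ for all }\lambda\in\Lambda_1\}.
\]
This set is convex and open in $E$. It contains $\vec y$, because $K$ surrounds $\vec y$.

On $E$, each function $\vec z\mapsto\theta(\vec z,\vec p_1,\dots,\vec p_{2D})$, with $\theta\in\Theta$, is either constant or a form of $\Lambda_1$ plus a constant. Call the hyperplanes of $E$ on which one of the latter functions takes an integer value \emph{walls}. A bounded set meets only finitely many walls. Call a point \emph{generic} if it lies on no wall. Two generic points that no wall separates are both in $X$ or both outside $X$.

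Suppose $\vec z\in O$ lies on exactly one wall, say $\lambda=c$. Near $\vec z$, membership in $X$ is constant on each side of this wall. Choose $\vec p\in K$ with $\lambda(\vec p)>c$. If the side $\lambda<c$ belongs to $X$, then $\vec z-\epsilon(\vec p-\vec z)\in X$ for small $\epsilon>0$. By \eqref{eq:shape}, $\vec z+\epsilon(\vec p-\vec z)\in X$, so the other side belongs to $X$ too. The converse follows by choosing $\vec p\in K$ with $\lambda(\vec p)<c$. After a small perturbation, the segment between any two generic points of $O$ crosses the walls one at a time. So membership in $X$ is the same for all generic points of $O$.

The convex combinations of $K$ with all coefficients positive form a bounded convex subset of $O$, on which no form of $\Lambda_1$ is constant. By irreducibility, it contains a generic point $\vec p$ with $\lambda(\vec p)\ne\lambda(\vec y)$ for all $\lambda\in\Lambda_1$. Since $\vec p\in X$, all generic points of $O$ are in $X$. For small $\epsilon>0$, the point $\vec y-\epsilon(\vec p-\vec y)$ is one of them. The segment from this point to $\vec p$ passes through $\vec y$, so $\vec y\in X$ by \eqref{eq:shape}. \qed

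\subsubsection*{Proof of Lemma~\ref{lem:few}.}
We first define $\Lambda'$. Let $\Delta\subseteq\Lambda$ be a non-empty set of non-zero forms, spanning a space of dimension $r$. Fix a linear surjection $\rho:\Q^D\to\Q^r$ through which they factor, and regard them as forms on $\Q^r$. Use the maximum norm for vectors and its dual norm for forms.

For each basis $B\subseteq\Delta$, the function $\max_{\lambda\in B}|\lambda(\vec v)|/\|\lambda\|$ is a norm on $\mathbb R^r$. So there is $\delta\in(0,1)$ such that, for every unit vector $\vec v$, the set
\[
\Delta_{\vec v}=\{\lambda\in\Delta:|\lambda(\vec v)|\le\delta\|\lambda\|\}
\]
spans a space of dimension less than $r$. Put $\epsilon=\delta/(2r+2)$. Choose finitely many rational forms $\mu$ on $\Q^r$ such that every real form of norm $1$ is within $\epsilon$ of one of them. Let $\Lambda'$ consist of the forms $\vec z\mapsto\pm\mu(\rho\vec z)$, for all these $\mu$ and all $\Delta$.

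Now let $P$ be convex and surround $\vec y$ with respect to $\Lambda'$. After a translation, $\vec y=\vec 0$. Let $\Delta\subseteq\Lambda$ be a non-empty set of forms, none of which vanishes on all of $P$. We claim that there are $\vec p,\vec p'\in P$ and a unit vector $\vec v$ such that every form of $\Delta\setminus\Delta_{\vec v}$ has opposite non-zero signs at $\vec p$ and $\vec p'$.

The set $U=\{\rho\vec p/\|\rho\vec p\|:\vec p\in P,\ \rho\vec p\ne\vec 0\}$ is non-empty. Since $P$ surrounds $\vec 0$, each chosen $\mu$ is non-negative somewhere on $U$. Hence every real form of norm $1$ is at least $-\epsilon$ somewhere on $U$. By the separation theorem, the real convex hull of $U$ is at distance at most $\epsilon$ from $\vec 0$. By Carath\'eodory's theorem and rational approximation, there are $\vec u_0,\dots,\vec u_r\in U$ and rational convex coefficients $\alpha_j$ with $\|\sum_j\alpha_j\vec u_j\|\le2\epsilon$. We may assume $\alpha_0\ge1/(r+1)$. Put
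\[
\vec v=\vec u_0,\qquad \vec v'=\sum_{j\ge1}(\alpha_j/\alpha_0)\vec u_j .
\]
Then $\|\vec v+\vec v'\|\le\delta<1$, so $\vec v'\ne\vec 0$. Since $P$ is convex, $\vec v$ and $\vec v'$ are positive multiples of $\rho\vec p$ and $\rho\vec p'$ for some $\vec p,\vec p'\in P$. If $|\lambda(\vec v)|>\delta\|\lambda\|$, then $\lambda(\vec v)$ and $\lambda(\vec v')$ have opposite signs. This proves the claim.

Apply the claim to the set $\Delta$ of all forms in $\Lambda$ that do not vanish on $P$, then to $\Delta_{\vec v}$, and so on until no form remains. The dimension drops in each round, so we collect at most $2D$ points. (If $\Delta$ is empty from the start, take any one point of $P$.) Every form of $\Lambda$ either vanishes on $P$ or takes both signs on these points. \qed

\subsubsection*{Proof of Proposition~\ref{prop:extract} and Theorem~\ref{thm:cover}.}
Take $\Lambda'$ from Lemma~\ref{lem:few}, and let $P=G_w$ be non-empty. Call a sequence $\sigma=(\lambda_1,\dots,\lambda_j)$ of distinct forms of $\Lambda'$, with $j\ge0$, \emph{attained} if the vector $\sigma(\vec p)$ has a lexicographic maximum $\vec c_\sigma$ over $\vec p\in P$. Put
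\[
\widehat P=\{\vec y:\sigma(\vec y)\le_{\mathrm{lex}}\vec c_\sigma\text{ for all attained }\sigma\}.
\]
This set is convex and contains $P$.

We claim that $\widehat P\subseteq G^\star$. Let $\vec y\in\widehat P$. Choose a longest attained sequence $\sigma$ with $\sigma(\vec y)=\vec c_\sigma$; the empty sequence is a candidate. Let $P'$ be the non-empty closed polyhedron $\{\vec p\in P:\sigma(\vec p)=\vec c_\sigma\}$. Consider a form $\lambda\in\Lambda'$ that does not occur in $\sigma$. If it is bounded above on $P'$, it has a maximum there, so $(\sigma,\lambda)$ is attained. That maximum is at least $\lambda(\vec y)$ because $\vec y\in\widehat P$, and it differs from $\lambda(\vec y)$ by the choice of $\sigma$. Thus, bounded or not, $\lambda$ exceeds $\lambda(\vec y)$ somewhere on $P'$.

Consequently, $\lambda-\lambda(\vec y)$ takes both signs on $P'$ if neither $\lambda$ nor $-\lambda$ occurs in $\sigma$, and it vanishes on $P'$ otherwise. So $P'$ surrounds $\vec y$ with respect to $\Lambda'$. Lemmas~\ref{lem:few} and~\ref{lem:star} give $\vec y\in G^\star$.

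There are finitely many sequences $\sigma$. So the sets obtained by imposing at most one constraint $\sigma(\vec y)\le_{\mathrm{lex}}\vec c$ for each $\sigma$, with arbitrary constants, form a definable family of convex sets. By Theorem~\ref{thm:qe}, so do those among them that are contained in $G^\star$. This subfamily contains $\widehat{G_w}$ for every non-empty $G_w$, so it is a convex cover inside $G^\star$.

In Theorem~\ref{thm:cover}, this proves that (1) implies (3). Proposition~\ref{prop:build} proves that (3) implies (2), and (2) trivially implies (1). \qed

\subsubsection*{Proof of Lemma~\ref{lem:saturate}.}
If a form $\theta=\sum_i\lambda_i(\vec z_i)$ of $\Theta$ is constant on $Z^m$, then each $\lambda_i$ is constant on $Z$, so $\theta$ is constant on $(Z^\Lambda)^m$. Choose a point of $Z^m$ at which all other forms of $\Theta$ take non-integer values. This point lies in $T$. By the choice of $\Theta$, so does a neighborhood of it in $(Z^\Lambda)^m$. Since $m\ge D+1$, the tuples that affinely span $Z^\Lambda$ are dense in $(Z^\Lambda)^m$, so one of them lies in $T$. Lemma~\ref{lem:lockstep}(2) gives $(Z^\Lambda)^m\subseteq T$.

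If $\star$ is inductive, then $(Z\circ G_a)^m\subseteq T\circ H\subseteq T$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:label}.}
Let $w_1$ label a path from an initial state to $q$, and let $w_2$ label a path from $q$ to a final state. Then $S'A_{w_2}=SA_{w_1}^{-1}$. The left side does not depend on $w_1$ and the right side does not depend on $w_2$, so this matrix depends only on $q$. Call it $S_q$. It equals $S$ at initial states and $S'$ at final states. For an edge $e=(p,a,q)$ we have $S_qA_a=S'A_{aw_2}=S_p$, so \eqref{eq:edge} holds with $\vec t_e=S_q\vec b_a$.

In any automaton satisfying \eqref{eq:edge}, a path $e_1\cdots e_k$ from $p$ to $q$ with label $w$ satisfies
\begin{equation}\label{eq:path}
S_qf_w(\vec u)=S_p\vec u+\vec t_{e_1}+\dots+\vec t_{e_k}\qquad\text{for all }\vec u,
\end{equation}
by induction on $k$. This gives the last claim. \qed

\subsubsection*{Proof of Theorem~\ref{thm:vass}.}
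Affine loops are separated, so (3) implies (2) by Proposition~\ref{prop:build}. Clearly (2) implies (1).

\emph{(1) implies (3).} The subspaces defined by equations $\lambda=c$ with $\lambda\in\Lambda$ form a definable family. By Theorem~\ref{thm:qe}, so do the admitted ones, and these lie in $G^\star\subseteq\varphi$. By Lemma~\ref{lem:saturate}, they include every $(G_w)^\Lambda$, and with $Z$ they include $(Z\circ G_a)^\Lambda$. So they form an inductive convex cover inside $\varphi$.

\emph{(1) implies (4), for invertible $G$.} Define
\[
Z_\varepsilon=(G_\varepsilon)^\Lambda,\qquad Z_{wa}=(Z_w\circ G_a)^\Lambda .
\]
By induction and Lemma~\ref{lem:saturate}, $Z_w$ is admitted and contains $G_w$. Let $L_w$ be its direction space. It is the common kernel of a subset of $\Lambda$, so there are finitely many possibilities. Moreover, $L_{wa}$ is the common kernel of the forms of $\Lambda$ that vanish on $\{(\vec u,A_a\vec v):(\vec u,\vec v)\in L_w\}$, so it depends only on $L_w$ and $a$. The languages $\{w:L_w=L\}$ are therefore regular, and they partition $\Sigma^*$.

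Fix a non-empty one, and write $L=\{(\vec u,\vec v):S'\vec v=S\vec u\}$. For each $w$ in it, $L$ contains the graph of $A_w$, so $S'A_w=S$. Also
\[
Z_w=(\vec 0,\vec b_w)+L=\{(\vec u,\vec v):S'\vec v=S'f_w(\vec u)\}.
\]
Apply Lemma~\ref{lem:label} to a trim automaton for each language. Take the disjoint union, padding with zero rows to equalize dimensions. This is a \VASS{} abstraction, and its summary is $\bigcup_wZ_w\subseteq G^\star\subseteq\varphi$.

\emph{(4) implies (3).} Let $\mathcal V$ be the abstraction. Let $R_w$ be the set of pairs $(p,q)$ such that $p$ is initial and $w$ labels a path from $p$ to $q$. By \eqref{eq:path}, the vectors along any such path sum to $S_q\vec b_w$. Put
\[
C_w=\{(\vec u,\vec v):S_q\vec v=S_p\vec u+S_q\vec b_w\text{ for all }(p,q)\in R_w\}.
\]
This set is convex and contains $G_w$. It lies in the summary of $\mathcal V$, because $w$ is accepted. By \eqref{eq:edge}, $C_w\circ G_a\subseteq C_{wa}$.

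It remains to show that the sets $C_w$ form a definable family. Fix a set $R$ of pairs. Form the product of a deterministic automaton that checks $R_w=R$ with one copy of $\mathcal V$ for each $(p,q)\in R$, running from $p$ to $q$. The tuples $(S_q\vec b_w)_{(p,q)\in R}$ with $R_w=R$ are a linear image of the edge-count vectors of accepting paths in this product. They therefore form a definable set. There are finitely many $R$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:minkowski}.}
This is Minkowski's classical argument. Let $\Z_{(\ell)}$ be the ring of rationals with denominator prime to $\ell$. The row vectors over $\Z_{(\ell)}$ that are fixed by $A_\gamma^k$ form a free module. Both $A_\gamma$ and $(A_\gamma-I)/\ell$ map it into itself. So $A_\gamma$ acts on it by a matrix of finite order that is congruent to $I$ modulo $\ell$.

If this matrix is not $I$, some power of it has prime order $r$. Write that power as $I+\ell^jC$, with $j\ge1$ and $C\not\equiv0\pmod\ell$. Expand $(I+\ell^jC)^r=I$ modulo $\ell^{j+1}$ if $r\ne\ell$, and modulo $\ell^{j+2}$ if $r=\ell$, using that $\ell$ is odd. In both cases we get $C\equiv0\pmod\ell$, a contradiction. So $A_\gamma$ fixes the module, which contains a non-zero scalar multiple of $\vec s$. \qed

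\subsubsection*{Proof of Theorem~\ref{thm:decide}.}
\emph{Termination.} The label of each cycle in a chain of $\textit{split}(\mathcal K,N)$ labels a cycle of $\mathcal K$, so the congruence condition is preserved. Each such chain arises by replacing one component of $\mathcal K$ with finitely many components that have fewer edges. The multiset of component sizes thus decreases in the well-founded multiset order. Each split is finite, so by K\"onig's lemma only finitely many chains are processed.

\emph{A returned abstraction is correct.} The restriction in line~\ref{ln:add} is the product of $\mathcal K$ with counters that count edge uses up to $N$. It inherits its matrices and vectors from $\mathcal K$, padded with zero rows to dimension $n$. Its paths are not bad, so the summary of $\mathcal V$ stays inside $\varphi$. After each iteration, every word is accepted by $\mathcal V$ or by a chain in \textit{Work}. So the returned automaton accepts $\Sigma^*$.

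\emph{The answer \emph{none} is correct.} Suppose that a chain $\mathcal K$, with components $K_0,\dots,K_r$, has bad $N$-heavy paths for every $N$. Let $\mathcal V$ be any \VASS{} abstraction of $G$. We find a bad path $\pi$ such that $Z_\pi$ lies in the summary of $\mathcal V$.

The transition monoid of $\mathcal V$ is finite. So there is $k\ge1$ such that, for every word $\gamma$, the words $\gamma^k$ and $\gamma^{2k}$ connect the same pairs of states of $\mathcal V$. For each $i$, choose finitely many cycles $\gamma_{i,1},\dots,\gamma_{i,h_i}$ at the exit of $K_i$ such that the matrices $A_{\gamma_{i,j}}-I$ span the same space as the matrices $A_\gamma-I$ of all cycles at that vertex.

Take a bad $N$-heavy path with $N$ large. From its edge counts in $K_i$, subtract those of $\gamma_{i,1}^k\cdots\gamma_{i,h_i}^k$. The remainder is positive on every edge of $K_i$ and satisfies the flow equations from entry to exit. By Euler's theorem, it is the count vector of a path. So there is an accepting path $\pi$ with the original edge counts whose portion in $K_i$ ends with $\gamma_{i,1}^k\cdots\gamma_{i,h_i}^k$, for every $i$. Badness depends only on edge counts, so $\pi$ is bad. Its label $w$ is accepted by $\mathcal V$, say along a path from $p$ to $q$.

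We claim that every row $\vec s$ of $S_q$ lies in $W_{\mathcal K}$. Write $w=w_1\gamma^kw_2$, where $\gamma^k$ is one of the chosen factors. Then $w'=w_1\gamma^{2k}w_2$ also labels a path from $p$ to $q$. By \eqref{eq:path}, $S_qA_w=S_p=S_qA_{w'}$. Canceling the invertible matrix $A_\gamma^kA_{w_1}$ shows that $\vec sA_{w_2}$ is fixed by $A_\gamma^k$. By Lemma~\ref{lem:minkowski},
\begin{equation}\label{eq:fixed}
\vec sA_{w_2}A_\gamma=\vec sA_{w_2}.
\end{equation}
Apply \eqref{eq:fixed} to the chosen factors in $K_r$, from last to first. It shows in turn that each $A_{\gamma_{r,j}}$ fixes $\vec s$. So every cycle at the exit of $K_r$ fixes $\vec s$. Fix a path $\beta$ from the exit of $K_r$ to its entry. For every path $\alpha$ from entry to exit we have $\vec sA_\alpha A_\beta=\vec s$, so $\vec sA_\alpha=\vec sA_\beta^{-1}$ does not depend on $\alpha$.

If $r>0$, let $a$ label the edge that enters $K_r$. The row vector $\vec sA_\beta^{-1}A_a$ equals $\vec sA_{w_2}$ for the suffix $w_2$ of $w$ that follows $K_{r-1}$. We can therefore repeat the argument with this vector in $K_{r-1}$, and continue down to $K_0$. It follows that $\vec sA_{w''}$ is the same for all words $w''$ accepted by $\mathcal K$, which proves the claim.

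By the claim, every $(\vec u,\vec v)\in Z_\pi$ satisfies $S_q\vec v=S_qf_w(\vec u)$. By \eqref{eq:path}, it belongs to the summary of $\mathcal V$. Since $\pi$ is bad, this summary is not contained in $\varphi$. The last sentence of the theorem now follows from Theorem~\ref{thm:vass}. \qed

\subsubsection*{Proof of Corollary~\ref{cor:monoid}.}
Let $M$ be the monoid generated by $\mathcal A$, and suppose that it is finite. Write the guard inequalities of $G$ as $\mu(\vec x)\le c$. Let $\Gamma$ be the finite set of forms $\vec x\mapsto\mu(B\vec x)$, for these $\mu$ and all $B\in M$. Consider the sets
\[
\{(\vec u,B\vec u+\vec b):\lambda(\vec u)\le c_\lambda\text{ for all }\lambda\in\Gamma_0\},
\]
with $B\in M$, $\Gamma_0\subseteq\Gamma$, and arbitrary $\vec b$ and $c_\lambda$. They form a definable family of convex sets. The family contains the identity and is closed under $C\mapsto C\circ G_a$, so it contains every $G_w$. If $\varphi\supseteq G^*$, the members contained in $\varphi$ form a convex cover. This cover is inductive if $\varphi\circ G\subseteq\varphi$. Apply Proposition~\ref{prop:build}.

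Now suppose that $M$ is infinite. Let $G$ have the branches $\vec x'=A\vec x$ for $A\in\mathcal A$. The formula $\vec x=\vec 0\Rightarrow\vec x'=\vec 0$ is an inductive summary of $G$. Let $\star$ be robust. By Lemma~\ref{lem:saturate}, $G^\star$ contains the linear subspaces $(G_w)^\Lambda$, and there are only finitely many of them. One of them contains the graphs of two different matrices $B,B'\in M$. It then contains $(\vec 0,(B-B')\vec u)$ for every $\vec u$, so $\star$ does not prove the formula. \qed

\subsubsection*{Proof of Corollary~\ref{cor:sequence}.}
The conditions of Definition~\ref{def:vass} are decidable, so we can enumerate all pairs of an invertible affine loop and a \VASS{} abstraction of it. For each pair, the proof that (4) implies (3) in Theorem~\ref{thm:vass}, followed by Proposition~\ref{prop:build}, effectively gives a robust inductive summarizer that proves the abstraction's summary. Let $\star_k$ be the intersection of the first $k$ of these summarizers. Intersection preserves soundness, robustness and inductiveness. Theorem~\ref{thm:vass}, with $\varphi=G^\star$, gives the first claim.

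For the second, let $G$ be $x'=2x\land y'=y+1$, with branch $a$. For each $k$, apply Lemma~\ref{lem:label} with $S'=I$ to each single word $a^j$ with $j\le k$, and with $S'=(0\;1)$ to the set of all longer words. The summary of the resulting abstraction entails $y'-y\in\N$, and it agrees with $G^*$ when $y'-y\le k$. By Theorem~\ref{thm:vass}, a constant sequence with the stated property would prove all these summaries, so its summary of $G$ would be $G^*$. This relation is not definable, because the powers of $2$ do not form a Presburger set. \qed

\end{document}
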